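# The peaks of random irregular histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mode is usually read from a histogram as the midpoint of a bin that is taller than its neighbors. We determine the accuracy of this estimate for the Bayesian irregular histogram of Simensen, Christensen and Hjort. Near a nondegenerate mode, and on the scale $\{\log(n)/n\}^{1/5}$, the selected cut points converge to a deterministic symmetric sequence which is the same for all densities. The midpoint of the modal bin has error $n^{-1/5}(\log n)^{-2/15}$, with upper and lower bounds that match up to powers of $\log\log n$. This is smaller than the classical minimax rate $n^{-1/5}$, which no regular histogram with a prescribed number of bins can beat at all smooth densities. The gain is not uniform over densities.

## 1 Introduction

One of the main uses of a histogram is to show where a distribution peaks. Regular histograms do this poorly, since bins narrow enough to follow the slopes of a density are too narrow for its flat top. Irregular histograms can cover the top with one wide bin. In the simulations of Simensen et al. (2025), a Bayesian procedure of this kind performs very well under the peak identification loss of Davies et al. (2009), which places each estimated mode at the midpoint of a modal bin. Their theory concerns the Hellinger risk, however, and does not say how close that midpoint is to the true mode.

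Existing guarantees for irregular histograms mostly concern the presence and number of modes; see Davies and Kovac (2004) and Li et al. (2020). For the location of a peak lying between two parabolas, the minimax rate is $n^{-1/5}$ (Khas'minskii, 1979), and it is attained by a regular histogram with bins tuned for the purpose (Arias-Castro et al., 2022). Multiscale tests localize such a peak to within order $\{\log(n)/n\}^{1/5}$ (Dümbgen and Walther, 2008). Estimators designed to exploit additional smoothness attain polynomially faster rates (Chernoff, 1964; Tsybakov, 1990). We know of no result giving the rate of the peak when the whole partition is chosen by a posterior probability or a penalized likelihood.

The modal bin of the Bayes histogram turns out to have width of order $\{\log(n)/n\}^{1/5}$, which suggests that its midpoint misses the minimax rate by a logarithmic factor. We show that it beats this rate by a logarithmic factor, because the optimal partition centers its modal bin on the mode. We also identify the exponent of the logarithm and the limit of the surrounding partition.

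Section 2 recalls the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 The Bayes histogram and its peaks

Let $\boldsymbol x=(x_1,\dots,x_n)$ be an i.i.d. sample from a density $f_0$ on $[0,1]$. We use the prior from the simulation study of Simensen et al. (2025). Cut points belong to the regular grid with $k_n=\lceil 4n/\log^2(n)\rceil$ cells. The number $k$ of bins is uniform on $\{1,\dots,k_n\}$, and given $k$ the partition $\mathcal I=(\mathcal I_1,\dots,\mathcal I_k)$ is uniform. The bin probabilities are Dirichlet with parameters $a|\mathcal I_j|$, for a fixed $a>0$.

Writing $N_I$ for the number of observations in $I$, the log posterior probability of $\mathcal I$ is, up to a constant,

$$
S(\mathcal I)=\sum_{I\in\mathcal I}\log\frac{\Gamma(a|I|+N_I)}{\Gamma(a|I|)\,|I|^{N_I}}-\log\binom{k_n-1}{k-1}. \tag{1}
$$

Let $\widehat{\mathcal I}$ be any maximizer of (1). The *Bayes histogram* has height $(a+N_I/|I|)/(a+n)$ on $I\in\widehat{\mathcal I}$. A *peak* is the midpoint of an interval on which the histogram is constant and higher than on either side.

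We study the histogram near a point $m\in(0,1)$ under the following condition.

**Condition A.** The density $f_0$ is strictly positive and Lipschitz on $[0,1]$. It has a Hölder continuous second derivative near $m$, and $f_0'(m)=0>f_0''(m)$.

The natural unit of length near $m$ is

$$
w_n=\left\{\frac{8\lambda_nf_0(m)}{nf_0''(m)^2}\right\}^{1/5},\qquad \lambda_n=\frac{19}{15}\log n. \tag{2}
$$

Here $\lambda_n$ is the price of one more bin near the mode. The prior on partitions contributes $\frac23\log n$ to it, and the Dirichlet prior contributes $\frac35\log n$.

## 3 Asymptotic results

### 3.1 Limiting partition

Define $0=\kappa_0<\kappa_1<\cdots$ by

$$
\kappa_{j-1}^2+\kappa_{j-1}\kappa_j+\kappa_j\kappa_{j+1}+\kappa_{j+1}^2=4\kappa_j^2\quad(j\ge1),\qquad \kappa_j^5/j^3\to125/18. \tag{3}
$$

Lemma 4 shows that this determines the sequence. Its first terms are approximately $1.39$, $2.16$ and $2.79$. The recursion is the optimality condition of Lloyd (1982) for approximating a parabola by a step function.

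Denote the cut points of $\widehat{\mathcal I}$ to the right and left of $m$ by $m+w_nt_j^+$ and $m-w_nt_j^-$, numbered outwards from $j=1$. A cut at $m$ itself is assigned to the right.

**Theorem 1.** *Under Condition A there is a neighborhood $U$ of $m$ such that, with probability tending to one, the Bayes histogram has exactly one peak $\widehat m$ in $U$, and $\widehat m$ is the midpoint of the bin containing $m$. For every fixed $j$,*

$$
t_j^+\to\kappa_j\quad\text{and}\quad t_j^-\to\kappa_j\qquad\text{in probability.}
$$

The proof is given in Section A.2. In particular, the modal bin is asymptotically $(3+\sqrt{17})/2\approx3.56$ times as wide as either neighbor, whatever the density. By (2), its width and height give a consistent estimate of $f_0''(m)$.

### 3.2 Convergence rate

Our main result gives the size of the remaining asymmetry.

**Theorem 2.** *Under Condition A there are constants $c,C>0$ such that, with probability tending to one,*

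$$
\frac{c}{(\log\log n)^{17}}\le n^{1/5}(\log n)^{2/15}\,|\widehat m-m|\le C(\log\log n)^2 .
$$

The proof is given in Sections A.3 and A.4. The exponent can be guessed from a single cut. Moving it by $uw_n$ costs about $\lambda_nu^2$ in fit and gains about $(\lambda_nu)^{1/2}$ from noise. This suggests $u\asymp\lambda_n^{-1/3}$, and $\frac15-\frac13=-\frac2{15}$. Such cube root behavior is known for Chernoff's (1964) estimator and for a single split of a decision tree (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007).

The difficulty here is that each cut pulls on its neighbors, so noise from a growing number of bins reaches the modal bin. The cuts behave like an elastic chain in a Brownian potential, a model studied by Otto et al. (2025) and Dembin et al. (2025). We borrow from that literature the idea of comparing energies one dyadic scale at a time.

**Corollary 1.** *Suppose that $f_0$ is strictly positive with a Hölder continuous second derivative on $[0,1]$, that $f_0'(0)>0>f_0'(1)$, and that $f_0''\ne0$ at every critical point. For every $\epsilon>0$, with probability tending to one, the Bayes histogram has one peak within $\epsilon n^{-1/5}$ of each mode and no other peaks.*

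Thus the peak identification loss vanishes even with tolerances of smaller order than $n^{-1/5}$.

**Remark 1.** Consider the midpoint of the tallest bin of a regular histogram, with a deterministic number $k(n)$ of bins and ties broken at random. Its error cannot be $o_P(n^{-1/5})$ at every unimodal density satisfying Condition A. The midpoints form a lattice and $m$ ranges over an interval, so this would require $k(n)/n^{1/5}\to\infty$. Now replace $f_0$ by its average on $[m-n^{-1/5},m+n^{-1/5}]$. The two sequences of sample distributions are mutually contiguous. Under the new one, the bins inside this interval have exchangeable counts, so the probability that the tallest bin lies in a given vanishing fraction of them tends to zero.

### 3.3 Lack of uniformity

Theorem 2 concerns a fixed density, so it does not contradict the minimax bound. Arbitrarily close to $f_0$, the error can be almost as large as the modal bin.

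**Theorem 3.** *Assume Condition A and let $\epsilon_n\to0$. There are densities $f_n$, equal to $f_0$ outside a shrinking neighborhood of $m$, with $\|(f_n-f_0)''\|_\infty\to0$ and a unique mode $m_n$ in $U$, such that for samples from $f_n$,*

$$
P\Big(|\widehat m-m_n|\ge\epsilon_n\{\log(n)/n\}^{1/5}\Big)\to1 .
$$

Corollary 1 and Theorem 3 are proved in Section A.5.

## 4 Discussion

The peak of the Bayes histogram resembles a Hodges estimator. It is logarithmically better than $n^{-1/5}$ at each density satisfying Condition A, and logarithmically worse in the least favorable case. The reason for the latter is that the criterion ignores how the observations are arranged inside the modal bin.

The results concern the exact maximizer of (1) on a known support. They do not cover the greedy reduction of the grid used in the software of Simensen et al. (2025).

We have not determined the power of $\log\log n$ in Theorem 2. In the proof, of order $\log\log n$ dyadic scales each contribute an error of about the same size. If these contributions are nearly independent, the correct factor is $(\log\log n)^{1/2}$ and the limit is normal. We leave this as a conjecture.

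## Appendix A: Proofs

Write $\ell=\log n$, $\Lambda=\log\ell$, $\lambda=\lambda_n$, $w=w_n$ and $f_*=f_0(m)$. Put $\gamma=|f_0''(m)|w^2/(2f_*)$, so that $nwf_*\gamma^2=2\lambda$. Positive constants $c,C$ may depend on $f_0$ and $a$, and "whp" means with probability tending to one. Let $P_0$ and $F_0$ be the distribution and distribution function of $f_0$. For an interval $I$, put

$$
\bar f_I=\frac{P_0(I)}{|I|},\qquad \tilde f_I=\frac{N_I}{n|I|},\qquad X_I=\frac{N_I-nP_0(I)}{\sqrt{nP_0(I)}} .
$$

We use three standard facts. The first is due to Komlós et al. (1975); for the others see Giné and Nickl (2016, Chapter 2).

* **Strong approximation.** The empirical distribution function $F_N$ of $N$ observations from a continuous $F$ can be coupled with a Brownian bridge $\beta$ so that $\|N(F_N-F)-\sqrt N\beta\circ F\|_\infty\le C\log N$ with probability at least $1-C/N$.
* **Modulus of continuity.** Let $B$ be a Brownian motion or bridge on an interval of length $T$, and let $y\ge1$. With probability at least $1-e^{-y}$, all $s\neq t$ satisfy $|B(s)-B(t)|^2\le C|s-t|\{y+\log(T/|s-t|)\}$.
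* **Dudley–Borell bound.** Consider a centered separable Gaussian process with variances at most $v^2$ and covering numbers $N(r)$ in its canonical metric. For $y\ge1$, its absolute supremum is at most $C\int_0^v\sqrt{\log 2N(r)}\,dr+Cv\sqrt y$ with probability at least $1-e^{-y}$.

### A.1 Bin lengths and signs of jumps

**Lemma 1.** *Whp, uniformly over adjacent grid intervals $I,J$ with $|I|\le|J|$,*

$$
X_I^2+X_J^2\le2\log(1/|I|)+o(\ell).
$$

*In particular, $|X_I|\le2\sqrt\ell$ and $\tilde f_I/\bar f_I\to1$ uniformly over grid intervals.*

**Proof.** Write the bridge in the strong approximation as $B_0(u)-uB_0(1)$, with $B_0$ a Brownian motion. Since $nP_0(I)\ge c\ell^2$, the variable $X_I$ differs from the standardized increment of $B_0$ over $F_0(I)$ by $O_P(1)$, uniformly in $I$.

Sort the pairs into $O(\ell^2)$ classes by the dyadic orders $h\le h'$ of their lengths. Round both endpoints of $F_0(I)$ down to multiples of $h/\ell^2$, and the remaining endpoint of $F_0(J)$ down to a multiple of $h'/\ell^2$. By the modulus of continuity, this changes the standardized increments by $o(1)$.

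A class contains at most $C\ell^6/h$ rounded pairs. For each of them the sum of squares is $\chi_2^2$, and exceeds $2\log(\ell^9/h)$ with probability $h/\ell^9$. A union bound completes the proof. ∎

On this event, Stirling's formula shows that the summand in (1) equals

$$
N_I(\ell-1)+N_I\log\tilde f_I-\tfrac12\log(n/|I|)+O(1+|I|\ell). \tag{4}
$$

The first term has the same sum for all partitions.

**Lemma 2.** *There is a neighborhood $U$ of $m$ such that the following hold whp.*

*(i) The number $\widehat k$ of bins of $\widehat{\mathcal I}$ lies in $[n^{1/3}/\ell,\ n^{1/3}\ell^2]$.*

*(ii) A bin containing a point $m+ws\in U$ has length between $c\,w(1+|s|)^{-2/3}$ and $C\,w(1+|s|)^{-2/3}$.*

*(iii) If $I,J$ are adjacent bins of length at most $n^{-1/6}$, then $\tilde f_I-\tilde f_J$ and $\bar f_I-\bar f_J$ are nonzero and have the same sign.*

**Proof.** Choose $U$ centered at $m$ so that $f_0''\asymp-1$, and hence $|f_0'(x)|\asymp|x-m|$, on its threefold enlargement.

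Suppose that a bin contains adjacent grid intervals $J_1,J_2$ of equal length. Split it into at most four pieces, two of which are $J_1$ and $J_2$. Refinement never decreases $\sum N_I\log\tilde f_I$, so by Pinsker's inequality this sum increases by at least $(N_{J_1}-N_{J_2})^2/\{2(N_{J_1}+N_{J_2})\}$. The remaining terms of $S$ change by $O(\ell)$. Optimality and Lemma 1 therefore give

$$
|P_0(J_1)-P_0(J_2)|\le C\sqrt{|J_1|\ell/n}. \tag{5}
$$

Let $m+ws$ lie in the twofold enlargement of $U$, and in a subinterval of a bin with length $wh$, where $16/k_n\le wh\le c$. The quarter of this subinterval farthest from $m$ is at distance at least $w(|s|+h)/6$ from $m$. Taking $J_1,J_2$ as long as possible in that quarter makes the left side of (5) at least $cw^3h^2(|s|+h)$. Hence $h^3(|s|+h)^2\le C$. This proves the upper bound in (ii), on the twofold enlargement of $U$. Applied at a fixed distance from $m$, it gives $\widehat k\ge c(n/\ell)^{1/3}$.

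For the upper bound in (i), let $p_n(\mathcal I)$ be the prior probability of $\mathcal I$, and $p_a(\boldsymbol x\mid\mathcal I)$ its marginal likelihood with concentration parameter $a$. No bin is empty, so comparing rising factorials gives

$$
p_a(\boldsymbol x\mid\mathcal I)\le Cn^a2^{-k}p_{2a}(\boldsymbol x\mid\mathcal I).
$$

By Markov's inequality, $\sum_{\mathcal I}p_n(\mathcal I)p_{2a}(\boldsymbol x\mid\mathcal I)\le n\prod_if_0(x_i)$ whp. Now take a nearly regular partition with $\lceil n^{1/3}\rceil$ bins. The log likelihood ratio of the step density with heights $\bar f_I$ against $f_0$ has mean and variance $O(n^{1/3})$. By (4), this partition satisfies $p_n(\mathcal I)p_a(\boldsymbol x\mid\mathcal I)\ge e^{-Cn^{1/3}\ell}\prod_if_0(x_i)$ whp. The same then holds for $\widehat{\mathcal I}$, so $\widehat k\le Cn^{1/3}\ell$.

For $k$ within $O(\ell^2)$ of the range in (i),

$$
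\log\binom{k_n-1}{k}-\log\binom{k_n-1}{k-1}=\tfrac23\ell+O(\Lambda). \tag{6}
$$

For (iii), suppose that $|I|\le|J|$ and put $\nu^2=n|I||J|/\{(|I|+|J|)\bar f_I\}$. Merging $I$ and $J$ lowers $\sum N_I\log\tilde f_I$ by $\{\frac12+o(1)\}\nu^2(\tilde f_I-\tilde f_J)^2$. By (4) and (6), it raises the other terms by $\frac23\ell+\frac12\log(n/|I|)+O(\Lambda)$. Since $n\ge1/|I|$, optimality gives

$$
\nu^2(\tilde f_I-\tilde f_J)^2\ge2\log(1/|I|)+\tfrac43\ell-o(\ell).
$$

On the other hand, the Cauchy–Schwarz inequality and Lemma 1 give

$$
\nu^2\{(\tilde f_I-\tilde f_J)-(\bar f_I-\bar f_J)\}^2\le2\log(1/|I|)+o(\ell).
$$

The signs therefore agree, and $n|I|(\bar f_I-\bar f_J)^2\ge c\ell$.

Finally, suppose that one of two adjacent bins contains $m+ws\in U$. The upper bound in (ii) gives $|\bar f_I-\bar f_J|\le Cw^2(1+|s|)^{1/3}$, and the last inequality then yields the lower bound in (ii). ∎

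### A.2 Limiting partition

We now use the coordinate $s=(x-m)/w$. Let $\xi(s)$ be the increment from $m$ to $m+ws$ of the centered counting process of the sample, divided by $\sqrt{nwf_*}$. Strong approximation and the modulus of continuity provide a two-sided standard Brownian motion $B$ such that whp

$$
\sup_{|s|\le\ell}|\xi(s)-B(s)|\le n^{-c}. \tag{7}
$$

For an interval $A$, let $\mu_A$ be the average of $s^2$ over $A$, and define

$$
V(A)=\int_A(s^2-\mu_A)^2\,ds,\qquad W(A)=\int_A(s^2-\mu_A)\,dB(s).
$$

With $\sigma=\sqrt{2/\lambda}$, the energy of a finite family $\mathcal A$ of intervals is

$$
\mathcal E(\mathcal A)=\sum_{A\in\mathcal A}\{1+V(A)-\sigma W(A)\}.
$$

**Lemma 3.** *Whp the following holds. Let $\mathcal I,\mathcal I'$ be grid partitions that agree outside a subinterval of $\{|s|\le\ell\}$, which they divide into families $\mathcal A,\mathcal A'$ of intervals of rescaled length at least $1/(2\ell)$. If the number of bins of $\mathcal I$ is in the range of Lemma 2(i), then*

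$$
\lambda^{-1}\{S(\mathcal I')-S(\mathcal I)\}=\mathcal E(\mathcal A)-\mathcal E(\mathcal A')+O\{(\#\mathcal A+\#\mathcal A')\Lambda/\ell\}.
$$

**Proof.** Let $I=m+wA$ be one of these intervals. By (7) and the modulus of continuity, $X_I^2\le C\Lambda$. Hence

$$
N_I\log\tilde f_I=\sum_{x_i\in I}\log f_0(x_i)+\{N_I-nP_0(I)\}+\sum_{x_i\in I}\log\frac{\bar f_I}{f_0(x_i)}+O(\Lambda).
$$

The first two terms have the same total for both partitions.

For $|s|\le\ell$ we have $f_0(m+ws)=f_*[1-\gamma\{s^2+e(s)\}]$, where $e$ and $e'$ are $O(n^{-c})$. The third term therefore has mean $-\lambda V(A)+o(1)$. By (7) and integration by parts, its centered part is $\sqrt{2\lambda}\,W(A)+o(1)$.

Finally, $\frac12\log(n/|I|)=\frac35\ell+O(\Lambda)$. Combining this with (4) and (6) proves the claim. ∎

Rounding endpoints to the grid changes $V$ and $W$ by $O(n^{-c})$. Consequently, whp every run $\mathcal A$ of consecutive bins of $\widehat{\mathcal I}$ within $[-\ell,\ell]$ satisfies

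$$
\mathcal E(\mathcal A)\le\mathcal E(\mathcal A')+C(\#\mathcal A+\#\mathcal A')\Lambda/\ell \tag{8}
$$

for every partition $\mathcal A'$ of the same interval into pieces of length at least $1/\ell$.

We next solve the noiseless problem on a half-line. For $t=(t_1,\dots,t_L)$ with $0=t_0\le t_1<\dots<t_L$, put

$$
H(t)=\sum_{j=1}^L\{1+V([t_{j-1},t_j])\},\qquad z_j=\log\frac{t_j}{\kappa_j},\qquad t^\circ=\frac{t_L}{\kappa_L}(\kappa_1,\dots,\kappa_L).
$$

Scale invariance reduces the problem to a scalar recursion, as it does for quantizers of power laws (Fort and Pagès, 2002).

**Lemma 4.** *The sequence (3) exists and is unique. It satisfies $\kappa_j-\kappa_{j-1}\asymp j^{-2/5}$, and $r_j=\kappa_{j-1}/\kappa_j>1/2$ for $j\ge2$. For every $t$,*

$$
H(t)-H(t^\circ)\ge c\sum_{j=2}^L\frac{t_j^5}{j}\Big(\frac{t_{j-1}}{t_j}-r_j\Big)^2. \tag{9}
$$

*If $t_L\asymp L^{3/5}$ and $L$ is large, there is $M\asymp L$ such that $t^*=(t_L/\kappa_M)(\kappa_1,\dots,\kappa_M)$ satisfies*

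$$
t_1^*=\kappa_1+O(1/L),\qquad H(t^\circ)-H(t^*)\ge cLz_L^2-C/L. \tag{10}
$$

**Proof.** Put $\alpha_j=(1-r_j)(2+r_j)$. The recursion in (3) is equivalent to

$$
r_1=0,\qquad \alpha_{j-1}r_j^2=(1-r_j)(1+2r_j)\quad(j\ge2).
$$

Inductively $\alpha_{j-1}\in(0,2]$, and this equation has a unique root in $(0,1)$, which exceeds $1/2$. Direct calculation gives

$$
\frac1{\alpha_j}-\frac1{\alpha_{j-1}}=\frac59-\frac{(1-r_j)^2}{9(2+r_j)(1+2r_j)}\in\Big[\frac12,\frac59\Big].
$$

Thus $\alpha_j\asymp1-r_j\asymp1/j$, and $q_j:=9/(5\alpha_j)=j+c_0+O(1/j)$ for a real constant $c_0$.

Successive terms of $\kappa_j^{5/3}\alpha_j$ have ratio $r_j^{1/3}(2+r_j)/(1+2r_j)=1+O(j^{-2})$. This sequence therefore converges to a positive limit with error $O(1/j)$, and exactly one choice of $\kappa_1$ gives the normalization in (3). With $Y(s)=(18s^5/125)^{1/3}$ we obtain $Y(\kappa_j)=j+O(1)$. The order of $\kappa_j-\kappa_{j-1}=(1-r_j)\kappa_j$ follows.

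We have $V([p,q])=(q-p)^3(4p^2+7pq+4q^2)/45$, which is homogeneous of degree five. Telescoping gives

$$
H(t)=L+\frac{\alpha_L^2t_L^5}{45}+\sum_{j=2}^Lt_j^5\,\psi_j\Big(\frac{t_{j-1}}{t_j}\Big),\qquad \psi_j(r)=V([r,1])+\frac{\alpha_{j-1}^2r^5-\alpha_j^2}{45}.
$$

Substitution shows that $\psi_j(r_j)=0$, and

$$
9\psi_j'(r)=(r-r_j)\{(\alpha_{j-1}+2)r+1/r_j\}\{\alpha_{j-1}r^2+(1-r)(1+2r)\}.
$$

On $[0,1]$ the two braces are at least $1$ and $\alpha_{j-1}/4$, respectively. Hence $\psi_j(r)\ge c(r-r_j)^2/j$, which proves (9).

Put $Y=Y(t_L)$ and $\chi(y)=(y-1)^2(y+2)/2$. The telescoping identity yields

$$
H(t^\circ)=L+\frac{Y^3}{2q_L^2}=\tfrac32Y-c_0+q_L\,\chi(Y/q_L)+O(1/L),
$$

where $Y/q_L=e^{5z_L/3}\{1+O(1/L)\}$. Let $M$ be the integer nearest to $Y$. Then $t_L/\kappa_M=1+O(1/L)$, and the same formula gives $H(t^*)=\frac32Y-c_0+O(1/L)$. This proves (10). ∎

The two half-lines are linked by the identity

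$$
V([-p,q])=V([-p,0])+V([0,q])+\tfrac19pq(p+q)(p-q)^2,\qquad p,q\ge0. \tag{11}
$$

Its last term is nonnegative and vanishes at $p=q$. This is the source of the symmetry.

**Proof of Theorem 1.** By Lemma 2(ii), for $2\le j\le\ell$ we have

$$
t_j^\pm\asymp j^{3/5},\qquad t_j^\pm-t_{j-1}^\pm\asymp j^{-2/5}. \tag{12}
$$

Take $L=\lfloor\ell^{1/4}\rfloor$ and apply (8) on $[-t_L^-,t_L^+]$, using the cuts $t^*$ on each side as the competitor. For every interval $A$ of either partition, integration by parts and the modulus of continuity give $|W(A)|\le C\sqrt\Lambda$. By (9)–(12), on each side,

$$
Lz_L^2+\sum_{j=2}^Lj^2\Big(\frac{t_{j-1}}{t_j}-r_j\Big)^2\le \frac CL+CL\sigma\sqrt\Lambda\to0.
$$

Since $r_j>1/2$, it follows that $\sum_{j=2}^Lj^2(z_j-z_{j-1})^2\to0$. The Cauchy–Schwarz inequality then gives $\max_{j\le L}|z_j|\to0$.

In particular, the bin containing $m$ has a larger average $\bar f_I$ than its two neighbors. Within $U$, the averages decrease strictly as one moves farther out. By Lemma 2(iii) the heights of the histogram do the same, which proves the statement about the peak. ∎

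### A.3 Upper bound in Theorem 2

Call $t$ *regular* if $C_0^{-1}\le j^{2/5}(t_j-t_{j-1})\le C_0$ for all $j\le L$, where $C_0$ is a fixed constant. For regular $t$, both $z_j$ and $j(z_j-z_{j-1})$ are bounded. Define

$$
D(t)=\sum_{j=2}^Lj^2(z_j-z_{j-1})^2,\qquad W(t)=\sum_{j=1}^LW([t_{j-1},t_j]),\qquad \eta=\ell^{-1/3}\Lambda .
$$

**Lemma 5.** *Whp, for all $L\le\ell^2$ and all regular $t$ of length $L$,*

$$
|W(t^\circ)|\le C\sqrt{L\Lambda},\qquad |W(t)-W(t^\circ)|\le CL\Lambda^{3/2}\{D(t)/L+\eta^2\}^{1/4}.
$$

**Proof.** Let $t,t'$ be regular, with intervals $A_j,A_j'$, and put $\epsilon=\max_jj|z_j-z_j'|$. The integrands of $W(t)$ and $W(t')$ are both $O(j^{1/5})$ on $A_j\cup A_j'$. The symmetric difference of $A_j$ and $A_j'$ has length $O(\epsilon j^{-2/5})$. On their intersection, the integrands differ by $O\{\min(\epsilon,1)j^{1/5}\}$. Hence

$$
\mathbb E\,W(t)^2\le CL,\qquad \mathbb E\{W(t)-W(t')\}^2\le CL\epsilon. \tag{13}
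$$

The sequences $t^\circ$ are regular, with a possibly larger constant, and are indexed by the single bounded parameter $z_L$. The first claim follows from (13), the Dudley–Borell bound with $y=3\Lambda$, and a union bound over $L$.

For the second claim, fix $\rho\in[\eta,C]$ and consider the regular sequences with $D(t)\le L\rho^2$. The sequence $u_j=j(z_j-z_L)$ ends at zero, and its total variation is at most

$$
2\sum_{j=2}^Lj|z_j-z_{j-1}|\le2L\rho.
$$

By (13), the variance of $W(t)-W(t^\circ)$ is therefore at most $CL^2\rho$.

Let $\epsilon\le2L\rho$. Approximate $u$ by a sequence with values in $(\epsilon/4)\mathbb Z$, changing the value only when the error would exceed $\epsilon/2$. This requires at most $C\min(L,L\rho/\epsilon)$ changes. Also round $z_L$ to within $\epsilon/(2L)$. These data determine every $jz_j$ to within $\epsilon$. Counting them, the process $W(t)-W(t^\circ)$ has covering numbers satisfying

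$$
\log N\big(C\sqrt{L\epsilon}\big)\le C\min(L,L\rho/\epsilon)\{\Lambda+\log_+(1/\epsilon)\}.
$$

The entropy integral is thus at most

$$
CL\int_0^\rho\sqrt{\frac{\Lambda+\log_+(1/\epsilon)}{\epsilon}}\,d\epsilon+CL\sqrt{\rho\Lambda}\int_\rho^{2L\rho}\frac{d\epsilon}{\epsilon}\le CL\sqrt\rho\,\Lambda^{3/2}.
$$

Apply the Dudley–Borell bound with $y=3\Lambda$, and take a union bound over $L$ and dyadic values of $\rho$. ∎

**Proof of the upper bound.** By (12) and Theorem 1, whp the sequences $(t_1^\pm,\dots,t_L^\pm)$ are regular for all $L\le\ell$. On the left side we use the reflected Brownian motion.

For regular $t$, the right side of (9) is at least $cD(t)$. Since $\sigma\Lambda^{3/2}\asymp\eta^{3/2}$, Lemma 5 and Young's inequality give

$$
H(t)-\sigma W(t)\ge H(t^\circ)-\sigma W(t^\circ)+cD(t)-CL\eta^2. \tag{14}
$$

For $p,q\asymp1$, the difference $W([-p,q])-W([-p,0])-W([0,q])$ is $O(|p-q|\sqrt\Lambda)$. By (11), the energy of a partition with central bin $[-p,q]$ therefore equals the sum of $H-\sigma W$ over its two sides, minus one, plus a term $K$ with

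$$
-C\Lambda/\ell\le K\le C(p-q)^2+C\Lambda/\ell. \tag{15}
$$

Put $Z_L=|z_L^+|+|z_L^-|$, and let $L_0$ be the power of two in $(\ell/2,\ell]$. Apply (8) at $L=L_0$ with the competitor $t^*$ on each side. Lemma 5 bounds $\sigma|W(t^\circ)|$ and $\sigma|W(t^*)|$ by $C\sqrt\Lambda$. Together with (10), (14) and (15), this gives $L_0Z_{L_0}^2\le CL_0\eta^2$, so $Z_{L_0}\le C\eta$.

Next let $L$ be a power of two with $2\le L\le L_0$, and apply (8) with the competitor $t^\circ$ on each side. By (14) and (15),

$$
D(t_1^+,\dots,t_L^+)+D(t_1^-,\dots,t_L^-)\le CZ_L^2+CL\eta^2 .
$$

The Cauchy–Schwarz inequality gives $|z_{L/2}-z_L|\le\sqrt{2D/L}$ on each side. Therefore

$$
Z_{L/2}\le(1+CL^{-1/2})Z_L+C\eta .
$$

The product of the factors $1+CL^{-1/2}$ over all powers of two is finite, and there are $O(\Lambda)$ steps. We conclude that

$$
Z_1+Z_2\le C\eta\Lambda=C\ell^{-1/3}\Lambda^2. \tag{16}
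$$

Since $|\widehat m-m|=w|t_1^+-t_1^-|/2$ and $w\ell^{-1/3}\asymp n^{-1/5}\ell^{-2/15}$, the upper bound follows. ∎

### A.4 Lower bound in Theorem 2

The best exactly centered modal bin depends on the sum of the noise at its two ends. We use the independent difference to find a better bin that is off center.

Put $R=\ell^{-1/3}\Lambda^3$, and consider partitions with $|t_j^\pm-\kappa_j|\le R$ for $j=1,2$. Write

$$
t_1^+=\kappa_1+(2u-1)R,\qquad t_1^-=\kappa_1+(2v-1)R,\qquad u,v\in[0,1],
$$

and let $\omega$ denote the set of all other cuts. By (16), whp $\widehat{\mathcal I}$ has this form, with $\widehat u,\widehat v\in[\frac14,\frac34]$.

Define the windows $U_\pm=m\pm w[\kappa_1-R,\kappa_1+R]$. Let $\mathcal G$ be the $\sigma$-field generated by their counts $N_\pm$ and the observations outside them.

**Lemma 6.** *On a suitable probability space there are independent Brownian bridges $\beta_\pm$, independent of $\mathcal G$, a $\mathcal G$-measurable function $Q$, and constants $b_n>0$ with the following properties. Whp, uniformly over the grid partitions above,*

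$$
S/b_n=Q(u,v,\omega)+\beta_+(u)+\beta_-(v)+O(\ell^{-1/4}),
$$

*and for every $\omega$ the function $Q$ is $\Lambda^5$-Lipschitz in each of $u,v\in[0,1]$.*

**Proof.** Let $M_+(u)$ and $M_-(v)$ count the observations in the two windows that lie on the inner side of the cut. Given $\mathcal G$, the windows contain independent i.i.d. samples. In the coordinates $u,v$, their distribution functions satisfy $G_\pm(u)=u+O(n^{-c})$. Conditional strong approximation gives, whp and uniformly in $u$,

$$
M_\pm(u)-N_\pm G_\pm(u)=\sqrt{2Rnwf_*}\,\{\beta_\pm(u)+O(n^{-c})\}. \tag{17}
$$

Let $\bar S$ be the criterion (1) with $M_\pm$ replaced by $N_\pm G_\pm$. It is $\mathcal G$-measurable and is defined for all real $u,v\in[0,1]$. Only the three central bins are affected by the replacement.

Write $\phi(N,h)$ for the summand in (1) of a bin with count $N$ and length $h$. For $h\asymp w$ and $N\asymp nw$,

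$$
\partial_N\phi=\log(N/h)+O(1/N),\qquad \partial_h\phi=-N/h+O(1/h). \tag{18}
$$

Let $d_1$ and $d_2$ be the values of $N/h$ for the central bin and one of its neighbors. Put $\mu_1=\kappa_1^2/3$ and $\mu_2=(\kappa_1^2+\kappa_1\kappa_2+\kappa_2^2)/3$. By (7) and (17), whp

$$
d_i=nf_*[1-\gamma\{\mu_i+O(R)\}]
$$

for the actual counts, the replaced counts and all values between them. Here we used $\sqrt{\Lambda/(nw)}=o(\gamma R)$.

By (18), transferring counts from the neighbor to the central bin changes the criterion at the rate $\gamma\{\mu_2-\mu_1+O(R)\}$. Together with (17), this proves the expansion with $b_n=2(\mu_2-\mu_1)\sqrt{\lambda R}$ and $Q=\bar S/b_n$.

It remains to bound the derivative of $\bar S$ in the position $x$ of the right cut; the left cut is treated in the same way. The replaced counts change at the rate

$$
q(x)=\frac{N_+f_0(x)}{P_0(U_+)}=nf_*[1-\gamma\{\kappa_1^2+O(R)\}],
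$$

because whp $N_+/\{nP_0(U_+)\}-1=O\{\sqrt{\Lambda/(nwR)}\}=o(\gamma R)$. The recursion (3) gives $\mu_1+\mu_2=2\kappa_1^2$. Hence, by (18),

$$
\frac{\partial\bar S}{\partial x}=q\log\frac{d_1}{d_2}-(d_1-d_2)+O(1/w)=(d_1-d_2)\Big\{\frac{2q}{d_1+d_2}-1+O(\gamma^2)\Big\}+O(1/w)=O(\lambda R/w).
$$

Since $dx/du=2Rw$, we obtain $|\partial_uQ|\le C\lambda^{1/2}R^{3/2}\le\Lambda^5$ for large $n$. ∎

**Proof of the lower bound.** Put $T(u,v,\omega)=Q(u,v,\omega)+\beta_+(u)+\beta_-(v)$ and $\delta=\Lambda^{-20}$. The grid has mesh $O(n^{-c})$ in the coordinates $u,v$. By Lemma 6, whp $\widehat{\mathcal I}$ therefore maximizes $T$ over all $(u,v,\omega)$ to within $O(\ell^{-1/4})$.

The processes $\Sigma=(\beta_++\beta_-)/\sqrt2$ and $\Delta=(\beta_+-\beta_-)/\sqrt2$ are independent Brownian bridges. Let $(u^*,\omega^*)$ maximize $T(u,u,\omega)$ over $u\in\delta\mathbb Z\cap[\frac15,\frac45]$ and all $\omega$, with ties broken by a fixed rule. This pair is determined by $\mathcal G$ and $\Sigma$.

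Outside an event of vanishing probability, $|\widehat u-\widehat v|\le\delta$ implies

$$
\sup T\le T(u^*,u^*,\omega^*)+C\sqrt{\delta\log(1/\delta)}. \tag{19}
$$

To see this, move $\widehat u$ and $\widehat v$ to a common point of $\delta\mathbb Z$, and use the Lipschitz bound and the modulus of continuity. We show that (19) fails whp.

Consider the scales $h=4^{-i}$ in $[\delta^{2/3},\delta^{1/2}]$. Their number is $M\asymp\log(1/\delta)$. For fixed $u$, the variables $\{\Sigma(u+h)-\Sigma(u)\}/\sqrt h$ are centered and jointly Gaussian. Their covariance matrix is dominated by $(2^{-|i-i'|})_{i,i'}$, which has norm at most three. For a large constant $C_1$, their sum of squares thus exceeds $C_1^2M/2$ with probability at most $\delta^2$. By a union bound over $u\in\delta\mathbb Z\cap[\frac15,\frac45]$, whp at least $M/2$ scales satisfy

$$
\Sigma(u^*+h)-\Sigma(u^*)\ge-C_1\sqrt h .
$$

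Condition on $\mathcal G$ and $\Sigma$, which fixes $u^*$ and these scales. For any fixed integer $p$, choose $p$ of them whose successive ratios tend to infinity. The corresponding standardized increments of $\Delta$ converge in law to $p$ independent standard normal variables. As $p$ is arbitrary, whp one of the scales has a standardized increment of $\Delta$ exceeding $C_1+3$.

At that scale, $\beta_+(u^*+h)-\beta_+(u^*)\ge2\sqrt h$. Since $\Lambda^5h\le\sqrt h$,

$$
T(u^*+h,u^*,\omega^*)\ge T(u^*,u^*,\omega^*)+\delta^{1/3},
$$

which contradicts (19). Hence whp

$$
|\widehat m-m|=wR\,|\widehat u-\widehat v|\ge wR\delta=w\ell^{-1/3}\Lambda^{-17}. \qquad ∎
$$

### A.5 Remaining proofs

**Proof of Corollary 1.** Every interval of length $h$ has a subinterval of length $ch$ on which $|f_0'|\ge ch$. By (5), whp all bins have length $O(w)$, so Lemma 2(iii) applies to every jump of the histogram.

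Between consecutive modes, $f_0$ first decreases and then increases. It also increases from each boundary point to the nearest mode. The bin averages can therefore peak only at a bin containing a mode or adjacent to such a bin. Applying Theorems 1 and 2 at each of the finitely many modes completes the proof. ∎

**Proof of Theorem 3.** Let $g$ be smooth, odd and supported in $[-1,1]$, with $g'(0)=1$. Choose $e_n\to0$ such that $e_n^2/\max(\epsilon_n,\ell^{-1/4})\to\infty$, and put

$$
f_n(x)=f_0(x)+e_n^3w^2\,g\Big(\frac{x-m}{e_nw}\Big).
$$

For large $n$ this is a density, and $\|(f_n-f_0)''\|_\infty=O(e_n)$. Since $f_n'(m)=e_n^2w$, its unique mode in $U$ satisfies $m_n-m\asymp e_n^2w$.

Both densities give the same mass to $J_n=[m-e_nw,m+e_nw]$. We may therefore obtain a sample $\boldsymbol x'$ from $f_n$ by redrawing the points of $\boldsymbol x$ that lie in $J_n$. Partitions with no cut in $J_n$ have the same counts, and the same value of $S$, for both samples.

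Let $\widehat{\mathcal I}'$ be a maximizer for $\boldsymbol x'$. The proofs of Lemmas 1 and 2 use only bounds on the density, its Lipschitz constant and its second derivative near the mode. These hold uniformly for $f_n$, so Lemma 2 applies to $\widehat{\mathcal I}'$. In particular, whp it has at most one cut in $J_n$.

If there is such a cut, passing from $\boldsymbol x'$ to $\boldsymbol x$ changes the counts on its two sides by at most

$$
n\|f_n-f_0\|_1+O_P(\sqrt{nw})=o_P(nw\gamma).
$$

By (18), this changes $S(\widehat{\mathcal I}')$ by $o_P(nw\gamma^2)=o_P(\lambda)$. In either case, Lemma 3 shows that $\widehat{\mathcal I}'$ satisfies (8), with an additional error $o_P(1)$, against competitors having no cut in $J_n$. These include the competitor in the proof of Theorem 1. That proof therefore shows that the innermost cuts of $\widehat{\mathcal I}'$ converge to $\pm\kappa_1$, so whp it has no cut in $J_n$.

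The same is true of $\widehat{\mathcal I}$. Hence whp $\widehat{\mathcal I}'$ is also a maximizer for $\boldsymbol x$, with the same counts. By Theorem 2, whose bounds hold simultaneously for all maximizers, its peak lies within $Cw\ell^{-1/3}\Lambda^2=o(e_n^2w)$ of $m$. Its distance from $m_n$ is then at least $ce_n^2w$, which proves the theorem. ∎
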